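\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mesh}{\mathcal T}
\newcommand{\faces}{\mathcal F}
\newcommand{\poly}{\mathcal P}
\newcommand{\lin}{\overline V}
\newcommand{\dt}{{\Delta t}}
\newcommand{\Div}{\nabla\!\cdot\!}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\avg}{I^{\mathrm{avg}}}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Robust multigrid for Stokes HDG]{Time step and degree robust homogeneous multigrid for HDG applied to the Stokes equation on red-refined meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

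\begin{abstract}
We study V-cycles for the condensed systems of the augmented Lagrangian iteration for the Stokes equation, discretized by the single face hybridizable, hybrid Raviart--Thomas, or hybrid Brezzi--Douglas--Marini method of degree $k\ge1$. The meshes are shape regular uniform red refinements of a simplicial mesh of a Lipschitz polytope in two or three dimensions. Using vertex patch smoothers and a new local injection operator, we prove contraction bounds that are independent of the number of levels, of the time step $\dt$, and of $k$. No elliptic regularity is assumed. One smoothing step suffices for the homogeneous cycle if the smoother and the coarsest solve are damped below a threshold that depends only on shape regularity. With inherited coarse forms, one undamped Gauss--Seidel sweep suffices. On simply connected domains, the contraction number of the homogeneous cycle with standard damping decays algebraically in the number of smoothing steps.
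\\[1ex] \noindent\textsc{Keywords.} Augmented Lagrangian approach, hybrid discontinuous Galerkin, parameter robust multigrid, Stokes equation, V-cycle.
\end{abstract}

\maketitle

\section{Introduction}

Hybrid discontinuous Galerkin (HDG) methods for the Stokes equation combine well with the augmented Lagrangian iteration. Each step of this iteration requires only the solution of a symmetric positive definite system for the velocity trace \cite{NPC10}. The iteration converges quickly if its pseudo time step $\dt$ is large, but then the trace system is nearly singular. A solver for this system should therefore be insensitive to $\dt$ as well as to the mesh size and the polynomial degree.

Multigrid methods that use the same HDG scheme on every level are called homogeneous \cite{LRK22}. Lu, Wang, Kanschat, and Rupp \cite{LWKR} constructed such a method for the single face hybridizable (SFH), hybrid Raviart--Thomas (RT-H), and hybrid Brezzi--Douglas--Marini (BDM-H) discretizations of the Stokes equation. Their Theorem~7.1, which rests on the framework of \cite{DGTZ07}, bounds the contraction number of the V-cycle by $C/(m-C)$ if there are $m>2C$ smoothing steps. It requires full elliptic regularity. The constant $C$ obtained there grows at least like $(1+\dt)^4$, and its dependence on the degree is not tracked. Extensions of this analysis to hybrid high-order methods for diffusion can be found in \cite{DDKMR,BM26}.

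Sch\"oberl \cite{Sch99} showed how to obtain robustness with respect to a penalty parameter: the smoother has to capture the divergence-free functions, and the injection has to be corrected by local solves. His estimates concern the W-cycle and the variable V-cycle. Related results for $H(\operatorname{div})$ conforming discontinuous Galerkin methods are given in \cite{KM15,HKXZ16}, and an injection for three dimensional elements with face bubbles in \cite{FMW19}. Fu and Kuang \cite{FK22,FK23} obtained penalty robust preconditioners for other HDG schemes through an equivalence of the lowest order case with the Crouzeix--Raviart element. The analysis in \cite{FK23} assumes full regularity, and insensitivity to the degree is observed numerically. There are also uniform multigrid estimates for planar conforming elements with nested divergence-free subspaces \cite{LWC09,Che16} and, on convex domains, for conforming pseudostress spaces of low order \cite{LP26}. They do not apply to the condensed HDG system, whose spaces are not nested and whose forms are not inherited. For nonconforming scalar problems, Brenner \cite{Bre04} proved V-cycle convergence without full regularity for sufficiently many smoothing steps.

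In this paper, we prove V-cycle estimates for the systems of \cite{LWKR} that are uniform in the level, in $\dt$, and in the degree $k\ge1$, and that need no elliptic regularity. Theorem~\ref{TH:main} has three parts. The homogeneous cycle converges with one smoothing step if the smoother and the coarsest solve are sufficiently damped. The cycle with inherited forms converges with one Gauss--Seidel sweep and has no parameter. On simply connected domains, the homogeneous cycle with standard damping satisfies a bound of the form $C/(m^s-C)$ with some $s>0$. In return, we restrict ourselves to uniform red refinement, and we replace the point smoothers and the injection of \cite{LWKR}. The new injection follows Sch\"oberl's principle of local correction. Its additional feature is that products of arbitrarily many injections remain bounded. The importance of this property is known from nonconforming elements, see Stevenson \cite{Ste03} and Oswald \cite{Osw08}.

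Section~\ref{SEC:method} introduces the discretization, and Section~\ref{SEC:local} contains estimates for the local solvers that are uniform in $\dt$ and $k$. We construct the injection in Section~\ref{SEC:injection}. The main result is stated in Section~\ref{SEC:main} and proved in Section~\ref{SEC:analysis}, which is followed by brief conclusions.

\section{Description of the method}\label{SEC:method}

\subsection{Augmented Lagrangian approach}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polytope. We consider
\[
 L=\nabla u,\qquad -\Div L+\nabla p=f,\qquad \Div u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega .
\]
Step $n$ of the augmented Lagrangian iteration replaces the constraint by $(p^n-p^{n-1})/\dt+\Div u^n=0$, where $\dt>0$.

\subsection{Preliminaries and notation}\label{SEC:notation}

Let $\mesh_0$ be a conforming simplicial mesh of $\Omega$. The mesh $\mesh_\ell$ is the red refinement of $\mesh_{\ell-1}$. That is, a triangle is split into four by its edge midpoints, and a tetrahedron is split into four corner tetrahedra and an octahedron, which is cut into four tetrahedra around one of its diagonals. The diagonals may be chosen in any way that keeps the family shape regular, for example as in \cite{Bey95}. We write $A\lesssim B$ if $A\le CB$ with a constant that depends only on $d$ and the shape regularity of the family.

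The cells around a vertex are bounded in number, connected through faces, and of comparable diameter. If $T'\in\mesh_\ell$ lies in $T\in\mesh_j$, then $h_{T'}\simeq 2^{j-\ell}h_T$. We denote the faces of $\mesh_\ell$ by $\faces_\ell$, unit normals by $\nu$, and the $L^2$ norm on a set $X$ by $\|\cdot\|_X$, omitting $X=\Omega$. For $k\ge1$, the trace space is
\[
 M_\ell=\{\lambda : \lambda|_F\in[\poly_k(F)]^d\text{ for all }F\in\faces_\ell,\ \lambda=0\text{ on }\partial\Omega\}.
\]
The facewise $L^2$ projection onto polynomials of degree $k$ is $\Pi_\ell$, and the $L^2$ projection onto piecewise constants on $\mesh_\ell$ is $Q_\ell$. The spaces $\lin_\ell\subset Y_\ell\subset[H^1_0(\Omega)]^d$ consist of the continuous piecewise polynomials on $\mesh_\ell$ of degree $1$ and $d$, respectively, and $\lin_{-1}=\{0\}$. For an interior face $F$, the bubble $\beta_F$ is the product of the hat functions of the vertices of $F$, scaled to have mean value one on $F$.

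The mean gradient and the mean divergence of $\lambda\in M_\ell$ are
\[
 G_\ell\lambda|_T=\frac1{|T|}\int_{\partial T}\lambda\otimes\nu,\qquad D_\ell\lambda=\operatorname{tr}G_\ell\lambda .
\]
Note that $\int_\Omega G_\ell\lambda=0$, and that $G_\ell\Pi_\ell v=Q_\ell\nabla v$ for $v\in[H^1_0(\Omega)]^d$.

\subsection{Local solvers}

The BDM-H local solver maps $\lambda$ to the triple $(L\lambda,u\lambda,p\lambda)\in[\poly_k(T)]^{d\times d}\times[\poly_{k-1}(T)]^d\times\poly_k(T)$ with
\begin{subequations}\label{EQ:local}
\begin{align}
 (L\lambda,H)_T+(u\lambda,\Div H)_T&=\langle\lambda,H\nu\rangle_{\partial T},\label{EQ:local1}\\
 (-\Div L\lambda+\nabla p\lambda,v)_T&=0,\label{EQ:local2}\\
 \tfrac1\dt(p\lambda,q)_T-(u\lambda,\nabla q)_T&=-\langle\lambda\cdot\nu,q\rangle_{\partial T}\label{EQ:local3}
\end{align}
\end{subequations}
for all $(H,v,q)$ in the same space. Each augmented Lagrangian step amounts to a linear system on $M_\ell$ with the symmetric positive definite form
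\[
 a_\ell(\lambda,\mu)=(L\lambda,L\mu)+\tfrac1\dt(p\lambda,p\mu).
\]
The RT-H method and the SFH method, with any stabilization parameter, lead to the same form. This is \cite[Thm.~3.3]{LWKR}, whose proof does not depend on the dimension. Our results thus cover all three methods. We write $A_\ell\colon M_\ell\to M_\ell'$ for the operator of $a_\ell$ and $\|\cdot\|_a$ for its norm. The level of a norm is always that of its argument.

\subsection{Vertex patches}

For $\ell\ge1$ and a vertex $z$ of $\mesh_\ell$, including those on $\partial\Omega$, let $M_{\ell,z}\subset M_\ell$ contain the functions that vanish on all faces not containing $z$. Level $0$ has a single patch space, namely $M_0$. Let $R_\ell$ be the sum of the $a_\ell$-orthogonal projections onto the patch spaces of level $\ell$. Since a cell has $d+1$ vertices, $0<R_\ell\le d+1$. We use the norms
\begin{equation}\label{EQ:Rnorm}
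 \|\lambda\|_R^2=a_\ell(R_\ell\lambda,\lambda),\qquad
 \|\lambda\|_{R^{-1}}^2=a_\ell(R_\ell^{-1}\lambda,\lambda)=\min_{\substack{\lambda=\sum_z\lambda_z\\ \lambda_z\in M_{\ell,z}}}\sum_z\|\lambda_z\|_a^2 ,
\end{equation}
which are dual to each other with respect to $a_\ell$. The last equality is the usual additive Schwarz identity.

\section{Robust estimates for the local solvers}\label{SEC:local}

The following seminorm does not involve $\dt$:
\[
 |\lambda|_T=\sup\big\{\langle\lambda,\sigma\nu\rangle_{\partial T} : \sigma\in[\poly_k(T)]^{d\times d},\ \Div\sigma=0,\ \|\sigma\|_T=1\big\}.
\]
Constant $\sigma$ show that $\|G_\ell\lambda\|_T\le|\lambda|_T$.

\begin{lemma}\label{LEM:split}
We have
\begin{equation}\label{EQ:split}
 a_\ell(\lambda,\mu)=b_\ell(\lambda,\mu)+\dt\,(D_\ell\lambda,D_\ell\mu),\qquad b_\ell=\sum_{T\in\mesh_\ell}b_T,
\end{equation}
with symmetric forms $b_T$ that satisfy $|\lambda|_T^2\le b_T(\lambda,\lambda)\lesssim|\lambda|_T^2$. If $w$ is affine on $T$, then $b_T(w,\mu)=(\nabla w,G_\ell\mu)_T$.
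\end{lemma}

\begin{proof}
Let $\mathcal H$ be the space of pairs $(H,q)$ of degree $k$ with $\Div H=\nabla q$, equipped with the inner product $(H,H')_T+\frac1\dt(q,q')_T$. By \eqref{EQ:local2}, the pair $(L\lambda,p\lambda)$ belongs to $\mathcal H$. Adding \eqref{EQ:local1} and \eqref{EQ:local3} shows that it is the Riesz representative of
\begin{equation}\label{EQ:functional}
 (H,q)\mapsto\langle\lambda,(H-q\,\Id)\nu\rangle_{\partial T}.
\end{equation}
We split $\mathcal H$ orthogonally into the span of $(0,1)$ and $\mathcal H^0=\{(H,q)\in\mathcal H:\int_Tq=0\}$. The component of $(L\lambda,p\lambda)$ in the first space is $(0,-\dt D_\ell\lambda)$. This gives \eqref{EQ:split}, where $b_T$ is the inner product of the components in $\mathcal H^0$. In particular, $b_T(\lambda,\lambda)^{1/2}$ is the norm of \eqref{EQ:functional} on $\mathcal H^0$.

Taking $q=0$ proves the lower bound. For $(H,q)\in\mathcal H^0$, the continuous inf-sup condition on $T$ yields $\|q\|_T\lesssim\|\nabla q\|_{H^{-1}(T)}\le\|H\|_T$. Hence $\sigma=H-q\,\Id$ is divergence-free with $\|\sigma\|_T\lesssim\|H\|_T$, which proves the upper bound. For affine $w$, Green's formula shows that $(\nabla w,0)$ represents \eqref{EQ:functional} on $\mathcal H^0$. Therefore $b_T(w,\mu)=\langle\mu,(\nabla w)\nu\rangle_{\partial T}=(\nabla w,G_\ell\mu)_T$.
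\end{proof}

We denote the norm of $b_\ell$ by $\|\cdot\|_b$. The next lemma uses the following polynomial extension theorem. If $\sigma\in[L^2(T)]^d$ is divergence-free and $\sigma\cdot\nu$ is a polynomial of degree $k$ on each face, then there is a divergence-free $\sigma_k\in[\poly_k(T)]^d$ with the same normal trace and $\|\sigma_k\|_T\lesssim\|\sigma\|_T$. For $d=3$ this is due to \cite{DGS12}, see \cite[Lem.~A.3]{EV20}, since divergence-free Raviart--Thomas functions have degree $k$. For $d=2$ it is the $H^1$ stable polynomial extension of \cite{BCMP91}, applied to the stream function.

\begin{lemma}\label{LEM:extension}
For $v\in[H^1(T)]^d$, we have $|\Pi_\ell v|_T\le\|\nabla v\|_T$. Conversely, for $\lambda\in M_\ell$ there is $v\in[H^1(T)]^d$ with $\Pi_\ell v=\lambda$ on $\partial T$ and $\|\nabla v\|_T\lesssim|\lambda|_T$.
\end{lemma}

\begin{proof}
The first claim is Green's formula. By the extension theorem, $|\langle\lambda,\sigma\nu\rangle_{\partial T}|\lesssim|\lambda|_T\|\sigma\|_T$ for all divergence-free $\sigma\in[L^2(T)]^{d\times d}$ with facewise normal traces of degree $k$. The Hahn--Banach theorem gives $\Phi$ with $\|\Phi\|_T\lesssim|\lambda|_T$ and $(\Phi,\sigma)_T=\langle\lambda,\sigma\nu\rangle_{\partial T}$ for these $\sigma$. As $\Phi$ is orthogonal to all divergence-free fields with zero normal trace, $\Phi=\nabla v$ for some $v$. Then $v-\lambda$ is orthogonal to all facewise polynomials of degree $k$ with zero mean on $\partial T$. Adding a constant to $v$ completes the proof.
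\end{proof}

Together with the trace and Poincar\'e inequalities, the lemma implies for each face $F$ of $T$ that
\begin{equation}\label{EQ:poincare}
 \|\lambda-\mean_F\lambda\|_{\partial T}^2\lesssim h_T|\lambda|_T^2,\qquad |\Pi_\ell(c\beta_F)|_T^2\lesssim h_T^{d-2}|c|^2\quad(c\in\mathbb R^d).
\end{equation}

\begin{lemma}\label{LEM:cutoff}
If $\lambda$ has zero mean on every face of $T$ and $\phi$ is a barycentric coordinate of $T$, then $|\Pi_\ell(\phi\lambda)|_T\lesssim|\lambda|_T$.
\end{lemma}

\begin{proof}
Take $v$ from Lemma~\ref{LEM:extension}. Its face means vanish, so $\|\nabla(\phi v)\|_T\lesssim|\lambda|_T$. Let $\sigma$ be divergence-free of degree $k$, and let $\tau$ be the component of $\phi\sigma$ that is $L^2(T)$-orthogonal to polynomials of degree $k$. Since $\lambda-v$ is orthogonal to such polynomials on each face,
\[
 \langle\Pi_\ell(\phi\lambda),\sigma\nu\rangle_{\partial T}=\langle\lambda,\phi\sigma\nu\rangle_{\partial T}=(\nabla(\phi v),\sigma)_T+\langle\lambda-v,\tau\nu\rangle_{\partial T}.
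\]
On a reference face, the error of the $L^2$ projection is bounded by $Ck^{-1/2}$ times the $H^{1/2}$ norm \cite{BS87}. Hence $\|\lambda-v\|_{\partial T}\lesssim(h_T/k)^{1/2}\|\nabla v\|_T$. Let $x_T$ and $\varrho_T$ be the incenter and the inradius of $T$. The polynomial $((x-x_T)\cdot\nabla)\tau-(k+1)\tau$ has degree at most $k$ and is thus orthogonal to $\tau$. This gives the Rellich identity
\[
 \varrho_T\|\tau\|_{\partial T}^2=\int_T\Div\big(|\tau|^2(x-x_T)\big)=(d+2k+2)\|\tau\|_T^2 .
\]
Consequently $\|\tau\|_{\partial T}\lesssim(k/h_T)^{1/2}\|\sigma\|_T$, and the powers of $k$ cancel.
\end{proof}

\begin{lemma}\label{LEM:patch}
Let $\ell\ge1$, and let $\lambda\in M_\ell$ satisfy $\int_F\lambda=0$ for all $F\in\faces_{\ell-1}$. Then
\[
 \|\lambda\|_{R^{-1}}\lesssim\|\lambda\|_a .
\]
If $\Omega$ is simply connected, the estimate holds for all $\lambda\in M_1$, with a constant that also depends on $\mesh_0$.
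\end{lemma}

\begin{proof}
We split $\lambda$ into pieces that lie in patch spaces, such that each patch receives a bounded number of them. By \eqref{EQ:Rnorm}, it suffices to bound the sum of their squared $a$-norms.

\emph{Step 1: face means.} Let $c_F=\mean_F\lambda$ for $F\in\faces_\ell$. By \eqref{EQ:poincare}, the means on two faces of a cell $T'$ differ by at most $Ch_{T'}^{1-d/2}|\lambda|_{T'}$. The children of a coarse cell are connected through faces, and the means on the subfaces of a coarse face add up to zero. Therefore
\begin{equation}\label{EQ:means}
 \sum_{F\in\faces_\ell}h_F^{d-2}|c_F|^2\lesssim\|\lambda\|_b^2 .
\end{equation}

\emph{Step 2: pieces without flux.} The function $\lambda'=\lambda-\Pi_\ell\sum_Fc_F\beta_F$ has zero mean on every face, and $\|\lambda'\|_b\lesssim\|\lambda\|_b$. With the hat functions $\phi_z$, set
\[
 \lambda_z'=\Pi_\ell\Big(\phi_z\lambda'-\sum_F\mean_F(\phi_z\lambda')\,\beta_F\Big)\in M_{\ell,z}.
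\]
These functions add up to $\lambda'$ and satisfy $D_\ell\lambda_z'=0$. Lemma~\ref{LEM:cutoff} and \eqref{EQ:poincare} give $\sum_z\|\lambda_z'\|_a^2\lesssim\|\lambda\|_b^2$. The tangential part of $\Pi_\ell(c_F\beta_F)$ also lies in the kernel of $D_\ell$. We assign it to a vertex of $F$ and bound it by \eqref{EQ:means}.

\emph{Step 3: fluxes.} There remains $\Pi_\ell\sum_Fr_F|F|^{-1}\beta_F\nu_F$ with the fluxes $r_F=\int_F\lambda\cdot\nu_F$. We identify such a function with the flow $r$ on the dual graph, whose nodes are the cells and whose edges are the interior faces. Its squared $b$-norm is bounded by $C\sum_Fh_F^{-d}r_F^2$, and its net outflow from a cell $T'$ is $|T'|D_\ell\lambda$.

We call an interior vertex ($d=2$) or interior edge ($d=3$) a ridge. The faces that contain a ridge form a cycle in the dual graph. A circulation along this cycle lies in a patch space and in the kernel of $D_\ell$. If the ridge separates two subfaces of a coarse face $F$, the circulation crosses these two subfaces in opposite directions and crosses no other coarse face. Since the total flux through $F$ vanishes, we can remove all fluxes through its subfaces by subtracting one ($d=2$) or three ($d=3$) circulations. We do so for all coarse faces. For $d=3$, we then subtract a circulation around the diagonal of each coarse cell, which removes the flux through one face containing the diagonal. All these circulations are controlled by \eqref{EQ:means}.

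In each $T\in\mesh_{\ell-1}$, the remaining flow $\tilde r$ is supported on a spanning tree of the children of $T$. Each $\tilde r_F$ is thus a sum of net outflows of children, so $h_F^{-d}\tilde r_F^2\lesssim\|D_\ell\lambda\|_T^2$. We take each face as a separate piece. The squared $a$-norms of these pieces add up to at most $C(1+\dt)\|D_\ell\lambda\|^2\lesssim\|\lambda\|_a^2$.

\emph{Step 4: the second claim.} On the fixed mesh $\mesh_1$, we obtain \eqref{EQ:means} by following chains of cells that start at a boundary face. Step~2 is unchanged. In Step~3, we split $r$ into a flow on a spanning tree of the whole dual graph, which is bounded in terms of $D_1\lambda$, and a flow without net outflows. The latter is a sum of circulations around ridges, because the cell complex dual to the interior simplices is a deformation retract of $\Omega$ and so has trivial first homology. These splittings take place in a fixed finite dimensional space and involve neither $k$ nor $\dt$.
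\end{proof}

\section{Injection operators}\label{SEC:injection}

We construct $I_\ell\colon M_{\ell-1}\to M_\ell$ with the following properties. Here $I_{\ell,j}=I_\ell\cdots I_{j+1}$, $I_{\ell,\ell}=\Id$, and $\theta\in(0,1)$ is a constant that depends only on $d$ and satisfies $\theta^2\ge3/4$.
\begin{enumerate}[leftmargin=*]
\item Conservation: for $\lambda\in M_{\ell-1}$,
\begin{equation}\label{IA1}
 \int_FI_\ell\lambda=\int_F\lambda\quad\forall F\in\faces_{\ell-1},\qquad D_\ell I_\ell\lambda=D_{\ell-1}\lambda.\tag{IA1}
\end{equation}
\item Identity for coarse linear finite elements:
\begin{equation}\label{IA2}
 I_\ell\Pi_{\ell-1}w=\Pi_\ell w\qquad\forall w\in\lin_{\ell-2}.\tag{IA2}
\end{equation}
\item Stability and smoothness of products: for $\lambda\in M_j$, $j\le\ell$, and $-1\le i\le\ell$,
\begin{equation}\label{IA3}
 \|I_{\ell,j}\lambda\|_b\lesssim\|\lambda\|_b,\qquad\min_{w\in\lin_i}\|I_{\ell,j}\lambda-\Pi_\ell w\|_b\lesssim\theta^{2(i-j)}\|\lambda\|_b.\tag{IA3}
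\end{equation}
\item Locality: for $1\le j\le\ell$ and $\lambda\in M_{j,z}$,
\begin{equation}\label{IA4}
 I_{\ell,j}\lambda=0\text{ on }\partial T\qquad\forall T\in\mesh_\ell\text{ with }T\not\subset\Omega_{j,z},\tag{IA4}
\end{equation}
where $\Omega_{j,z}$ consists of a fixed number of layers of cells of $\mesh_j$ around $z$.
\end{enumerate}
By \eqref{EQ:split}, \eqref{IA1}, and \eqref{IA3}, the products $I_{\ell,j}$ are also uniformly bounded in $\|\cdot\|_a$.

The injection lifts $\lambda$ to $Y_{\ell-1}$, corrects the divergence inside each coarse cell, and projects to $M_\ell$. The correction will contract the oscillation of the divergence, and the lifting will reproduce the corrected functions of the previous level. These two facts give \eqref{IA3}.

\subsection{Correction of the divergence}

\begin{lemma}\label{LEM:contraction}
There is $\theta\in[\sqrt3/2,1)$, depending only on $d$, with the following property. For each $T\in\mesh_{\ell-1}$ and $g\in\poly_{d-1}(T)$ with $\int_Tg=0$, there is $w\in Y_\ell$ supported in $T$ such that $g+\Div w$ has zero mean on every child of $T$ and
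\[
 \|g+\Div w\|_T\le\theta^2\|g\|_T .
\]
\end{lemma}

\begin{proof}
Under an affine map with matrix $B$, the transformation $w=B\hat w$ preserves the divergence pointwise. All red refinements of a simplex are affinely equivalent. It therefore suffices to find, on one simplex, a linear map $g\mapsto w$ that satisfies the constraint and strictly reduces the norm of every $g\ne0$.

\emph{Two dimensions.} Let $g_1,g_2,g_3$ be the vertex values of $g$, so that $\sum_ig_i=0$. Let $\xi_i$ be the vector from vertex $i$ to the midpoint of the opposite edge. Let $\varphi_i$ be the product of the hat functions of the two midpoints adjacent to vertex $i$. We take $w=-\frac34\sum_ig_i\varphi_i\xi_i$. On the child at vertex $i$, the function $g+\Div w$ has the vertex values $g_i$ and $g_j/2-g_i/4$, $j\ne i$. On the middle child, its vertex values are $-5g_j/4$, $j=1,2,3$. All means vanish. The mean square of a linear function with zero mean is $1/12$ of the sum of its squared vertex values. Hence
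\[
 \|g+\Div w\|_T^2=\tfrac14\big(1+\tfrac78+\tfrac{25}{16}\big)\|g\|_T^2=\tfrac{55}{64}\|g\|_T^2 .
\]

\emph{Three dimensions.} In this proof, $x,y,z$ are Cartesian coordinates. Let $T$ have the vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. Its edge midpoints are $\pm\mathbf e_i$, and we put the diagonal on the $z$-axis. The children are the images of
\[
 T_{\rm i}=\conv\{\mathbf e_1,\mathbf e_2,\mathbf e_3,-\mathbf e_3\},\qquad T_{\rm c}=\conv\{(1,1,1),\mathbf e_1,\mathbf e_2,\mathbf e_3\}
\]
under the group formed by the identity and the half-turns about the three axes. The barycentric coordinates of $T_{\rm i}$ are $x$, $y$, $u=(1-x-y+z)/2$, and $v=(1-x-y-z)/2$, so $z=u-v$. Those of $T_{\rm c}$ are $c_0,\dots,c_3$, with $x=c_0+c_1$, $y=c_0+c_2$, $z=c_0+c_3$.

The quadratic polynomials with zero mean split into four spaces, on each of which the group acts by a different character $\chi$. They are spanned by
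\[
 \{z,\ xy\},\qquad\{x,\ 4yz\},\qquad\{y,\ 4xz\},\qquad\{4x^2-\tfrac45,\ 4y^2-\tfrac45,\ z^2-\tfrac15\}.
\]
For a basis function $g$, we take $\xi$ and $\psi$ from Table~\ref{TAB:fields} and set
\[
 w=xyu\,\xi+2uv\,\psi\quad\text{on }T_{\rm i},\qquad w=c_1c_2c_3\,\xi\quad\text{on }T_{\rm c}.
\]
We extend $w$ by $w\circ\Gamma=\chi(\Gamma)\Gamma w$ for each half-turn $\Gamma$. The three basis functions missing from the table are treated by the reflection $x\leftrightarrow y$. The terms with $\xi$ form a bubble of the face $T_{\rm i}\cap T_{\rm c}$. The function $uv$ extends to $((1-|x|-|y|)^2-z^2)/4$, which vanishes on the boundary of the octahedron, and each $\psi$ is continuous and has the required symmetry. Thus $w$ is continuous, piecewise cubic, and zero on $\partial T$.

\begin{table}[ht]
\footnotesize
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lllll}
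\toprule
$g$ & $\xi$ & $\psi$ & $g+\Div w$ on $T_{\rm i}$ & $g+\Div w$ on $T_{\rm c}$\\
\midrule
$z$ & $(5,5,10)$ & $\frac52(y,x,\frac25+|x|+|y|)$ & $0$ & $g-5\hat c$\\
$xy$ & $(3,3,4)$ & $\frac32(y,x,|x|+|y|)$ & $0$ & $g-2\hat c-c_1c_2$\\
\midrule
$x$ & $(10,0,10)$ & $(\frac12+5|y|,0,5y)$ & $x-\frac12(u+v)$ & $g-10c_1c_3$\\
$4yz$ & $(10,10,20)$ & $(1+2|x|+5|y|,0,9y)$ & $8xu-2xv+4uv-u-v$ & $g-10\hat c$\\
\midrule
$4x^2-\frac45$ & $(5,5,6)$ & $(2x,0,0)$ & $g+3xu+5yu-2xv-2xy+4uv$ & $g-3\hat c-2c_1c_2$\\
$z^2-\frac15$ & $(1,1,2)$ & $0$ & $g+xu+yu$ & $g-\hat c$\\
\bottomrule
\end{tabular}\vspace{1ex}
\caption{Corrections on the reference tetrahedron, with $\hat c=c_1c_3+c_2c_3$.}\label{TAB:fields}
\end{table}

The mean of a barycentric monomial with multi-index $\alpha$ is $6\,\alpha!/(|\alpha|+3)!$. This formula shows that all entries in the last two columns have zero mean. Since $g+\Div w$ has the same character as $g$, the four spaces stay mutually orthogonal. Within each of them, the $L^2(T)$ inner product is a fixed multiple of
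\[
 [f,f']=840\big(\mean_{T_{\rm i}}(ff')+\mean_{T_{\rm c}}(ff')\big).
\]
By the same formula, the matrices of $[g,g']-[g+\Div w,g'+\Div w']$ for the first two bases are
\[
 \begin{pmatrix}336&112\\112&80\end{pmatrix}-\begin{pmatrix}132&84\\84&68\end{pmatrix}=\begin{pmatrix}204&28\\28&12\end{pmatrix},
\]
\[
 \begin{pmatrix}336&448\\448&1280\end{pmatrix}-\begin{pmatrix}295&453\\453&1200\end{pmatrix}=\begin{pmatrix}41&-5\\-5&80\end{pmatrix}.
\]
The third basis has the same matrix as the second. For the fourth, we subtract the matrix of $[\Div w,\Div w']$ from that of $-[g,\Div w']-[\Div w,g']$ and obtain
\[
 \begin{pmatrix}528&400&88\\400&528&88\\88&88&32\end{pmatrix}-\begin{pmatrix}452&428&94\\428&452&94\\94&94&24\end{pmatrix}=\begin{pmatrix}76&-28&-6\\-28&76&-6\\-6&-6&8\end{pmatrix}.
\]
All three differences are positive definite.
\end{proof}

We define $S_\ell\colon Y_{\ell-1}\to Y_\ell$ cell by cell. For $y\in Y_{\ell-1}$ and $T\in\mesh_{\ell-1}$, let $g=(\Id-Q_{\ell-1})\Div y$ on $T$. We minimize $\|g+\Div w\|_T$ over all $w\in Y_\ell$ supported in $T$ with $Q_\ell(g+\Div w)=0$ on $T$. Among the minimizers we choose the one with the smallest $\|\nabla w\|_T$, and we set $S_\ell y=y+w$ on $T$. The operator $S_\ell$ is linear, does not change $y$ on the faces of $\mesh_{\ell-1}$, and is the identity on $\lin_{\ell-1}$. Lemma~\ref{LEM:contraction} and transformation to the reference simplex give
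\begin{subequations}\label{EQ:S}
\begin{align}
 Q_\ell\Div S_\ell y&=Q_{\ell-1}\Div y,\label{EQ:S1}\\
 \|(\Id-Q_\ell)\Div S_\ell y\|&\le\theta^2\|(\Id-Q_{\ell-1})\Div y\|,\label{EQ:S2}\\
 \|\nabla(S_\ell y-y)\|&\lesssim\|(\Id-Q_{\ell-1})\Div y\|.\label{EQ:S3}
\end{align}
\end{subequations}

\subsection{A reproducing lifting}

For $k<d$, the projection $\Pi_\ell$ does not retain the traces of functions in $Y_\ell$. The next lemma shows that it retains enough to reconstruct the range of $S_\ell$.

\begin{lemma}\label{LEM:unisolvent}
Let $F\in\faces_{\ell-1}$. If $q\in\poly_d(F)$ is orthogonal to the linear polynomials on each subface of $F$, then $q=0$.
\end{lemma}

\begin{proof}
For $d=2$, the quadratic $q$ has two zeros in the interior of each half of $F$. For $d=3$, we use a complex variable $z$ and set $\zeta=e^{2\pi\mathrm i/3}$, $\triangle=\conv\{1,\zeta,\zeta^2\}$, and $F=2\triangle$. The subfaces are $-\triangle$ and $\zeta^j+\triangle$. The complex cubics with the stated property form a space that is invariant under rotation by $\zeta$ and under conjugation of values. Hence it suffices to consider
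\[
 q=\alpha_0+\alpha_1|z|^2+\alpha_2z^3+\alpha_3\bar z^3\qquad\text{and}\qquad q=\alpha_1z+\alpha_2\bar z^2+\alpha_3z^2\bar z .
\]
On $\triangle$, the mean of $|z|^2$ is $1/4$, and the means of $z^3$, $\bar z^3$, and $|z|^4$ are $1/10$. All other monomials of degree one to four have zero mean. In the first case, the vanishing means of $q(1+z)-q(-z)$, $\bar zq(1+z)$, and $zq(1+z)$ give
\[
 5\alpha_1+6\alpha_2+6\alpha_3=5\alpha_1+15\alpha_2+6\alpha_3=5\alpha_1+6\alpha_2+15\alpha_3=0 .
\]
In the second case, those of $\bar zq(-z)$, $\bar zq(1+z)$, and $zq(1+z)$ give
\[
 5\alpha_1-2\alpha_2+2\alpha_3=5\alpha_1+2\alpha_2+12\alpha_3=10\alpha_2+7\alpha_3=0 .
\]
Both systems are nonsingular. So $q$ is constant, and therefore zero.
\end{proof}

All Lagrange nodes of $Y_\ell$ lie on faces. Given a polynomial of degree $d$ on every face, $\avg_\ell$ returns the function in $Y_\ell$ whose value at each interior node is the arithmetic mean over the faces containing that node. We define two operators on $M_\ell$.
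\begin{itemize}[leftmargin=*]
\item To obtain $E_\ell\lambda\in Y_\ell$, project $\lambda$ facewise onto degree $d$, apply $\avg_\ell$, and add vector multiples of the bubbles $\beta_F$ such that $\int_FE_\ell\lambda=\int_F\lambda$ for all $F\in\faces_\ell$.
\item To obtain $U_\ell\lambda\in Y_{\ell-1}$ for $\ell\ge1$, take on each $F\in\faces_{\ell-1}$ the polynomial $q\in[\poly_d(F)]^d$ that minimizes $\|\pi(\lambda-q)\|_F$, and apply $\avg_{\ell-1}$. Here $\pi$ is the $L^2$ projection onto linear polynomials on each subface. The minimizer is unique by Lemma~\ref{LEM:unisolvent}.
\end{itemize}
The lifting and the injection are
\begin{equation}\label{EQ:injection}
 \mathcal E_0=E_0,\qquad\mathcal E_\ell=E_\ell+(\Id-E_\ell\Pi_\ell)S_\ell U_\ell,\qquad I_\ell=\Pi_\ell S_\ell\mathcal E_{\ell-1}.
\end{equation}
For $k\ge d$, the operator $E_\ell\Pi_\ell$ is the identity on $Y_\ell$, and simply $\mathcal E_\ell=E_\ell$.

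\begin{lemma}\label{LEM:lifting}
The lifting $\mathcal E_\ell$ preserves the means on all $F\in\faces_\ell$ and satisfies $\|\nabla\mathcal E_\ell\lambda\|\lesssim\|\lambda\|_b$. For $\ell\ge1$, we have $\mathcal E_\ell\Pi_\ell S_\ell=S_\ell$.
\end{lemma}

\begin{proof}
The first claim holds since the range of $\Id-E_\ell\Pi_\ell$ has zero face means. On a coarse face we have $\pi\Pi_\ell S_\ell y=\pi y$, because $k\ge1$. Thus $U_\ell\Pi_\ell S_\ell y=y$, which proves the last claim.

Let $T\in\mesh_\ell$, and let $\widetilde T$ be the union of the cells that meet $T$. Applying \eqref{EQ:poincare} along chains of cells gives $c\in\mathbb R^d$ with
\[
 \sum_{F\subset\widetilde T}\|\lambda-c\|_F^2\lesssim h_T\sum_{T'\subset\widetilde T}|\lambda|_{T'}^2 .
\]
If $T$ meets $\partial\Omega$, then $\widetilde T$ contains a boundary face, and we can take $c=0$. Otherwise, $E_\ell$ reproduces on $T$ data that are constant on $\widetilde T$. Only moments of $\lambda$ of degree at most $d$ enter $E_\ell$. In both cases, scaling therefore gives $\|\nabla E_\ell\lambda\|_T^2\lesssim h_T^{-1}\sum_{F\subset\widetilde T}\|\lambda-c\|_F^2$, uniformly in $k$. Hence $\|\nabla E_\ell\lambda\|\lesssim\|\lambda\|_b$. The same argument, with $T$ and $\widetilde T$ taken from $\mesh_{\ell-1}$ and the sums running over fine faces and cells, bounds $U_\ell$. The bound for $\mathcal E_\ell$ follows from \eqref{EQ:S3} and Lemma~\ref{LEM:extension}.
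\end{proof}

\begin{theorem}\label{TH:injection}
The injection \eqref{EQ:injection} satisfies \eqref{IA1}--\eqref{IA4}.
\end{theorem}

\begin{proof}
Property \eqref{IA1} follows from the preservation of face means and \eqref{EQ:S1}. For $\ell\ge2$ and $w\in\lin_{\ell-2}$, we have $\mathcal E_{\ell-1}\Pi_{\ell-1}w=\mathcal E_{\ell-1}\Pi_{\ell-1}S_{\ell-1}w=w$, which gives \eqref{IA2}. The other two properties are trivial for $\ell=j$. For $\ell>j$, Lemma~\ref{LEM:lifting} shows that
\[
 I_{\ell,j}=\Pi_\ell S_\ell\cdots S_{j+1}\mathcal E_j .
\]
The lifting enlarges supports by a bounded number of layers, and each $S_n$ acts cell by cell. This proves \eqref{IA4}.

Let $y_j=\mathcal E_j\lambda$ and $y_n=S_ny_{n-1}$. Set $v_j=y_j$ and $v_n=y_n-y_{n-1}$ for $n>j$. By \eqref{EQ:S2} and \eqref{EQ:S3}, we have $\|\nabla v_n\|\lesssim\theta^{2(n-j)}\|\lambda\|_b$. Summation and Lemma~\ref{LEM:extension} give the first part of \eqref{IA3}, and with $w=0$ also the second part for $i\le j$. For $i>j$, let $w\in\lin_i$ be the nodal interpolant of $y_i$. The interpolation estimate and an inverse inequality for each $v_n\in Y_n$ yield
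\[
 \|\nabla(y_\ell-w)\|\lesssim\sum_{n=j}^i2^{n-i}\|\nabla v_n\|+\sum_{n=i+1}^\ell\|\nabla v_n\|\lesssim\theta^{2(i-j)}\|\lambda\|_b ,
\]
where we used $\theta^2\ge3/4$.
\end{proof}

\section{Multigrid method and main convergence result}\label{SEC:main}

Let $J$ be the finest level. An asterisk denotes the adjoint with respect to the forms $a_\ell$. The \emph{homogeneous cycle} $B_\ell$ consists of $m$ steps of the additive patch smoother with damping factor $\omega$, a coarse grid correction with $B_{\ell-1}$, and $m$ further smoothing steps. That is,
\begin{equation}\label{EQ:cycle}
 \Id-B_\ell A_\ell=K_\ell(\Id-I_\ell B_{\ell-1}A_{\ell-1}I_\ell^*)K_\ell,\qquad K_\ell=(\Id-\omega R_\ell)^m,\qquad\ell\ge1 .
\end{equation}

The \emph{inherited cycle} uses the coarse forms $a_J(I_{J,j}\cdot,I_{J,j}\cdot)$ and an exact solve on level $0$. It performs one Gauss--Seidel sweep over the patches before the coarse grid correction and one in reverse order afterwards. To be precise, let $P^\ell_{j,z}$ be the $a_\ell$-orthogonal projection onto $I_{\ell,j}M_{j,z}$. Let $W$ apply the operators $\Id-P^J_{j,z}$ successively for $j=J,\dots,0$, in any order within a level. Then $\Id-B_JA_J=W^*W$.

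For fixed $k$ and $m$, both cycles need $O(\dim M_J)$ operations besides the solve on level $0$. For the inherited cycle, the coarse matrices are sparse by \eqref{IA4}.

The analysis rests on three estimates, which we verify in Section~\ref{SEC:analysis}.
\begin{itemize}[leftmargin=*]
\item Stable decomposition: for every $J$, there are linear maps $e_j\colon M_J\to M_j$ such that $\lambda=\sum_{j=0}^JI_{J,j}e_j(\lambda)$ and
\begin{equation}\label{A1}
\begin{gathered}
 \sum_{j=0}^J\|e_j(\lambda)\|_a^2\lesssim\|\lambda\|_a^2,\qquad\|e_j(\lambda)\|_{R^{-1}}\lesssim\|e_j(\lambda)\|_a,\\
 \|e_j(I_{J,n}\mu)\|_a\lesssim\theta^{j-n}\|\mu\|_a\qquad\forall\mu\in M_n,\ n<j .
\end{gathered}\tag{A1}
\end{equation}
\item Strengthened Cauchy--Schwarz inequality: for $n\le j\le\ell$ and $\lambda\in M_n$,
\begin{equation}\label{A2}
 \sum_z\|P^\ell_{j,z}I_{\ell,n}\lambda\|_a^2\lesssim\theta^{2(j-n)}\|\lambda\|_a^2 .\tag{A2}
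\end{equation}
\item Decay of the energy defect $\varepsilon_\ell(\lambda,\mu)=a_{\ell+1}(I_{\ell+1}\lambda,I_{\ell+1}\mu)-a_\ell(\lambda,\mu)$: for $i,j\le\ell$, $\lambda\in M_i$, and $\mu\in M_j$,
\begin{equation}\label{A3}
 |\varepsilon_\ell(I_{\ell,i}\lambda,I_{\ell,j}\mu)|\lesssim\theta^{\ell-i}\theta^{\ell-j}\|\lambda\|_a\|\mu\|_a .\tag{A3}
\end{equation}
\end{itemize}

\begin{theorem}\label{TH:main}
Let the meshes be as in Section~\ref{SEC:notation}, and let the injection be \eqref{EQ:injection}. There are constants $\omega_0,c,s\in(0,1)$, depending only on $d$ and the shape regularity, such that for all $J\ge0$, $k\ge1$, and $\dt>0$ the estimate
\[
 |a_J(\lambda-B_JA_J\lambda,\lambda)|\le\delta\,a_J(\lambda,\lambda)\qquad\forall\lambda\in M_J
\]
holds in each of the following cases.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The cycle is homogeneous with $m=1$, $0<\omega\le\omega_0$, and $B_0=\omega A_0^{-1}$. Then $\delta=1-c\,\omega$.
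\item The cycle is the inherited one. Then $\delta=1-c$.
\item The domain is simply connected, and the cycle is homogeneous with $0<\omega\le1/(d+1)$ and $B_0=A_0^{-1}$. Then
\[
 \delta=\frac{C_0}{(m\omega)^s-C_0}\qquad\text{for}\qquad(m\omega)^s>2C_0,
\]
where $C_0\ge1$ depends only on $\mesh_0$ and the shape regularity.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (iii) has the form of \cite[Thm.~7.1]{LWKR}, with a threshold for $m$ that no longer depends on $\dt$, $k$, or a regularity constant. We do not obtain the exponent $s=1$, which that theorem gives for fixed $\dt$ and $k$ under full regularity. On the other hand, $m$ cycles of type (i) or (ii) reduce the error by $\delta^m$, at a cost comparable to one cycle with $m$ smoothing steps if the coarsest solve is cheap.
\end{remark}

\section{Convergence analysis}\label{SEC:analysis}

\subsection{Proof of (A1)}

Let $\lambda\in M_J$. For $j\le J$, let $u_j$ be the Crouzeix--Raviart function on $\mesh_j$ that has the same means as $\lambda$ on all $F\in\faces_j$. Its broken gradient is $\nabla_hu_j=Q_jG_J\lambda$. We set
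\[
 \gamma_j=\|\nabla_h(u_j-u_{j-1})\|,\qquad\eta_j^2=\sum_{F\in\faces_j}h_F^{-1}\|[u_j]\|_F^2,
\]
where $[\cdot]$ is the jump, or the trace on $\partial\Omega$. Orthogonality gives $\sum_{j\ge1}\gamma_j^2\le\|G_J\lambda\|^2\le\|\lambda\|_b^2$. The jumps of $u_J$ have zero means, so $\eta_J\lesssim\|\lambda\|_b$.

On $T\in\mesh_{n-1}$, the difference $u_n-u_{n-1}$ is a Crouzeix--Raviart function on the children of $T$ with zero mean on each face of $T$. Hence
\[
 h_T^{-1}\|u_n-u_{n-1}\|_{\partial T}^2\lesssim\|\nabla_h(u_n-u_{n-1})\|_T^2 .
\]
For $j<n$, each $F\in\faces_j$ is covered by faces of such cells, and $h_F^{-1}\simeq2^{j-n}h_T^{-1}$. From $u_j=u_J-\sum_{n>j}(u_n-u_{n-1})$ we get
\[
 \eta_j\lesssim2^{(j-J)/2}\eta_J+\sum_{n>j}2^{(j-n)/2}\gamma_n .
\]
Young's convolution inequality now gives $\sum_j\eta_j^2\lesssim\|\lambda\|_b^2$.

Let $w_j\in\lin_j$ be obtained by averaging $u_j$ at the interior vertices, and let $v_j=w_j+\sum_F\mean_F(u_j-w_j)\beta_F$. The standard averaging estimate $\sum_Th_T^{-2}\|u_j-w_j\|_T^2\lesssim\eta_j^2$, see \cite{KP03}, and inverse inequalities show that
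\[
 \|\nabla_h(u_j-w_j)\|+\|\nabla_h(u_j-v_j)\|\lesssim\eta_j .
\]
We define $x_j=\Pi_jv_j$ for $j<J$, $x_J=\lambda$, and
\[
 e_0(\lambda)=x_0,\qquad e_j(\lambda)=x_j-I_jx_{j-1}.
\]
Then $\lambda=\sum_jI_{J,j}e_j(\lambda)$, and $\|e_j(\lambda)\|_b\lesssim\|\lambda\|_b$ for every $j$. For $2\le j<J$, property \eqref{IA2} gives
\[
 e_j(\lambda)=\Pi_j(v_j-w_{j-2})-I_j\Pi_{j-1}(v_{j-1}-w_{j-2}),
\]
and therefore $\|e_j(\lambda)\|_b\lesssim\eta_j+\eta_{j-1}+\eta_{j-2}+\gamma_j+\gamma_{j-1}$. Thus $\sum_j\|e_j(\lambda)\|_b^2\lesssim\|\lambda\|_b^2$. By \eqref{IA1},
\begin{equation}\label{EQ:haar}
 D_je_j(\lambda)=(Q_j-Q_{j-1})D_J\lambda,\qquad Q_{-1}=0,
\end{equation}
so that $\sum_j\|D_je_j(\lambda)\|^2=\|D_J\lambda\|^2$. With \eqref{EQ:split}, this proves the first estimate of \eqref{A1}.

The second estimate is trivial for $j=0$. For $j\ge1$ it is Lemma~\ref{LEM:patch}, because $e_j(\lambda)$ has zero mean on every $F\in\faces_{j-1}$.

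For the third estimate, let $\lambda=I_{J,n}\mu$ with $n<j$. Then $D_je_j(\lambda)=0$ by \eqref{IA1} and \eqref{EQ:haar}. Moreover, $e_j(\Pi_Jw)=0$ for $w\in\lin_{j-2}$, since for this argument $x_j=\Pi_jw$ and $x_{j-1}=\Pi_{j-1}w$. Hence
\[
 \|e_j(\lambda)\|_a=\|e_j(\lambda-\Pi_Jw)\|_b\lesssim\|\lambda-\Pi_Jw\|_b ,
\]
and \eqref{IA3} completes the proof. \qed

\subsection{Proof of (A2)}

For $j=0$, the claim is the boundedness of $I_{\ell,0}$. Let $j\ge1$ and $i=\lceil(n+j)/2\rceil$. By \eqref{IA3}, we can write $I_{\ell,n}\lambda=\Pi_\ell w+\lambda'$ with $w\in\lin_i$,
\[
 \|\lambda'\|_b\lesssim\theta^{j-n}\|\lambda\|_b,\qquad\|\nabla w\|=\|\Pi_\ell w\|_b\lesssim\|\lambda\|_b .
\]
For $\mu\in I_{\ell,j}M_{j,z}$, Lemma~\ref{LEM:split} and \eqref{IA1} give
\[
 a_\ell(I_{\ell,n}\lambda,\mu)=b_\ell(\lambda',\mu)+(\nabla w,G_\ell\mu)+\dt\,(D_n\lambda,D_\ell\mu).
\]
By \eqref{IA4}, only cells in $\Omega_{j,z}$ contribute. If $\Omega_{j,z}$ lies in a single cell of $\mesh_i$, then $\nabla w$ and $D_n\lambda$ are constant on it, and the last two terms vanish because $\int_\Omega G_\ell\mu=0$. Let $Z$ be the union of the other sets $\Omega_{j,z}$. For $T\in\mesh_i$, the set $Z\cap T$ lies within distance $C2^{i-j}h_T$ of $\partial T$, so $|Z\cap T|\lesssim2^{i-j}|T|$. Since the sets $\Omega_{j,z}$ have bounded overlap,
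\[
 \sum_z\|P^\ell_{j,z}I_{\ell,n}\lambda\|_a^2\lesssim\|\lambda'\|_b^2+\|\nabla w\|_Z^2+\dt\|D_n\lambda\|_Z^2\lesssim\big(\theta^{2(j-n)}+2^{i-j}\big)\|\lambda\|_a^2 .
\]
Finally, $2^{i-j}\lesssim2^{-(j-n)/2}\le\theta^{2(j-n)}$. \qed

We record two consequences. Taking $\ell=j$, or splitting $\mu\in M_j$ optimally as in \eqref{EQ:Rnorm}, we obtain
\begin{equation}\label{EQ:cs}
 \|I_{j,n}\lambda\|_R\lesssim\theta^{j-n}\|\lambda\|_a,\qquad|a_\ell(I_{\ell,n}\lambda,I_{\ell,j}\mu)|\lesssim\theta^{j-n}\|\lambda\|_a\|\mu\|_{R^{-1}} .
\end{equation}

\subsection{Proof of (A3)}

By \eqref{IA1}, the divergence terms of \eqref{EQ:split} cancel in $\varepsilon_\ell$. Hence $|\varepsilon_\ell(\lambda,\mu)|\lesssim\|\lambda\|_b\|\mu\|_b$ for $\lambda,\mu\in M_\ell$. For $w\in\lin_{\ell-1}$, property \eqref{IA2} and Lemma~\ref{LEM:split} give
\[
 \varepsilon_\ell(\Pi_\ell w,\mu)=(\nabla w,G_{\ell+1}I_{\ell+1}\mu-G_\ell\mu)=0,
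\]
because $Q_\ell G_{\ell+1}I_{\ell+1}\mu=G_\ell\mu$ by \eqref{IA1}. We may thus subtract an element of $\Pi_\ell\lin_{\ell-1}$ from each argument of $\varepsilon_\ell$, and the claim follows from \eqref{IA3}. \qed

\subsection{One smoothing step}

For the homogeneous cycle, let $X_\ell=B_\ell A_\ell$, $N_0=X_0$, and $N_\ell=\Id-K_\ell^2$ for $\ell\ge1$. Then \eqref{EQ:cycle} reads $X_\ell=N_\ell+K_\ell I_\ell X_{\ell-1}I_\ell^*K_\ell$, and consequently
\begin{equation}\label{EQ:additive}
 X_J=\sum_{\ell=0}^J\Phi_\ell N_\ell\Phi_\ell^*,\qquad\Phi_\ell=K_JI_J\cdots K_{\ell+1}I_{\ell+1},\qquad\Phi_J=\Id .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{TH:main}\,\textup{(i)}]
For $\omega\le1/(d+1)$, we have $\omega R_\ell\le N_\ell\le2\omega R_\ell$ on all levels, including level $0$, where $R_0=\Id$. The additive Schwarz identity for \eqref{EQ:additive} reads
\[
 a_J(X_J^{-1}\lambda,\lambda)=\min\Big\{\sum_\ell a_\ell(N_\ell^{-1}\xi_\ell,\xi_\ell) : \lambda=\sum_\ell\Phi_\ell\xi_\ell\Big\}.
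\]
Given $(\xi_\ell)$, set $y_0=0$, $x_0=\xi_0$, and recursively $y_\ell=I_\ell x_{\ell-1}$, $x_\ell=K_\ell y_\ell+\xi_\ell$. Let $e_\ell=x_\ell-y_\ell$. Then $x_J=\lambda$, $x_\ell=\sum_{j\le\ell}I_{\ell,j}e_j$, and $\xi_\ell=e_\ell+\omega R_\ell y_\ell$. Every decomposition $\lambda=\sum_\ell I_{J,\ell}e_\ell$ arises in this way. Taking minima over these decompositions, we have
\begin{equation}\label{EQ:cost}
 \min\Psi\le a_J(X_J^{-1}\lambda,\lambda)\le2\min\Psi,\qquad\Psi=\frac1{2\omega}\sum_\ell\|e_\ell+\omega R_\ell y_\ell\|_{R^{-1}}^2 .
\end{equation}
For any decomposition, \eqref{EQ:cs}, \eqref{A3}, and Young's convolution inequality give a constant $C_1\lesssim1$ with
\begin{equation}\label{EQ:sums}
 \sum_\ell\|y_\ell\|_R^2+\sum_{\ell<J}|\varepsilon_\ell(x_\ell,x_\ell)|\le C_1\sum_\ell\|e_\ell\|_a^2 .
\end{equation}
Choosing the decomposition of \eqref{A1}, we conclude that $\min\Psi\lesssim\omega^{-1}\|\lambda\|_a^2$.

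For the lower bound, we expand the square and use $\frac1{8\omega}\|e_\ell\|_{R^{-1}}^2+\frac\omega2\|y_\ell\|_R^2\ge\frac12a_\ell(e_\ell,y_\ell)$:
\begin{align*}
 \frac1{2\omega}\|e_\ell+\omega R_\ell y_\ell\|_{R^{-1}}^2&\ge\frac3{8\omega}\|e_\ell\|_{R^{-1}}^2+\frac32a_\ell(e_\ell,y_\ell)\\
 &\ge\frac34\Big(\|x_\ell\|_a^2-\|y_\ell\|_a^2+\Big(\frac1{2(d+1)\omega}-1\Big)\|e_\ell\|_a^2\Big).
\end{align*}
The sum of $\|x_\ell\|_a^2-\|y_\ell\|_a^2$ over all levels equals $\|\lambda\|_a^2-\sum_{\ell<J}\varepsilon_\ell(x_\ell,x_\ell)$. By \eqref{EQ:sums}, we get $\Psi\ge\frac34\|\lambda\|_a^2$ for every decomposition if
\[
 \omega\le\omega_0=\frac1{2(d+1)(1+C_1)} .
\]
So \eqref{EQ:cost} places the spectrum of $X_J$ in $[c\,\omega,4/3]$ with some $c\in(0,1)$. Since $1-c\,\omega\ge1/3$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH:main}\,\textup{(ii)}]
We use the identity of Xu and Zikatanov \cite{XZ02}. If the ranges of the orthogonal projections $P_1,\dots,P_N$ span the space, then $\|(\Id-P_N)\cdots(\Id-P_1)\|^2=c_*/(1+c_*)$ with
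\[
 c_*=\sup_{\|v\|=1}\ \inf_{\sum_iv_i=v,\ v_i\in\operatorname{ran}P_i}\ \sum_i\Big\|P_i\sum_{i'>i}v_{i'}\Big\|^2 .
\]
We split $e_j(\lambda)=\sum_ze_{j,z}$ optimally as in \eqref{EQ:Rnorm} and set $v_{j,z}=I_{J,j}e_{j,z}$. The indices that follow $(j,z)$ in $W$ belong to level $j$ or to coarser levels. By \eqref{IA4}, $P^J_{j,z}v_{j,z'}\ne0$ only for a bounded number of neighbors $z'$ of $z$. For the coarser levels we use \eqref{A2}. The sum in the definition of $c_*$ is thus bounded by a multiple of
\[
 \sum_j\|e_j(\lambda)\|_{R^{-1}}^2+\sum_j\Big(\sum_{n<j}\theta^{j-n}\|e_n(\lambda)\|_a\Big)^2\lesssim\|\lambda\|_a^2 ,
\]
where the last step is \eqref{A1}. Hence $c_*\lesssim1$, and $0\le W^*W\le1-c$.
\end{proof}

\subsection{Many smoothing steps}

The next lemma takes the place of the regularity and approximation assumption in \cite{DGTZ07,LWKR}. It holds without any condition on the topology of $\Omega$. Its proof is a discrete version of the hole-filling argument from elliptic regularity theory.

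\begin{lemma}\label{LEM:regularity}
There is $\rho\in(0,1)$, depending only on $d$ and the shape regularity, such that for $\ell\ge1$ and $\lambda\in M_\ell$,
\[
 \big|\|\lambda\|_a^2-\|I_\ell^*\lambda\|_a^2\big|\lesssim\sum_{j=0}^\ell\rho^{\ell-j}\|I_{\ell,j}^*\lambda\|_R^2 .
\]
\end{lemma}

\begin{proof}
We apply \eqref{A1} with $J=\ell$ and write $\alpha_j=\|e_j(\lambda)\|_a$ and $r_j=\|I_{\ell,j}^*\lambda\|_R$. For an integer $i<\ell$, possibly negative, set
\[
 t=\sum_{j>i}I_{\ell,j}e_j(\lambda),\qquad\alpha^2=\sum_{j>i}\alpha_j^2,\qquad r^2=\sum_{j>i}r_j^2,\qquad\vartheta=\sum_{n\le i}\theta^{i-n}\alpha_n ,
\]
where $j$ and $n$ range over $0,\dots,\ell$. We have $e_j(\lambda)=e_j(t)+\sum_{n\le i}e_j(I_{\ell,n}e_n(\lambda))$. The first and third estimates of \eqref{A1} thus give $\alpha\lesssim\|t\|_a+\vartheta$. The second estimate and \eqref{EQ:cs} give
\[
 \|t\|_a^2=a_\ell(\lambda,t)-a_\ell(\lambda-t,t)\lesssim(r+\vartheta)\alpha .
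\]
Hence $\alpha\lesssim r+\vartheta$. By the Cauchy--Schwarz inequality, there is $C_2\lesssim1$ with
\[
 \sum_{j>i}\alpha_j^2\le C_2\sum_{j>i}r_j^2+C_2\sum_{n\le i}\theta^{i-n}\alpha_n^2 .
\]
Let $\sqrt\theta\le\rho<1$. We multiply by $\rho^{\ell-i}$ and sum over all integers $i<\ell$ to obtain
\[
 \Big(\frac\rho{1-\rho}-\frac{C_2}{1-\sqrt\theta}\Big)\sum_j\rho^{\ell-j}\alpha_j^2\le\frac{C_2\,\rho}{1-\rho}\sum_j\rho^{\ell-j}r_j^2 .
\]
Fixing $\rho$ sufficiently close to one, we arrive at
\begin{equation}\label{EQ:weighted}
 \sum_j\rho^{\ell-j}\alpha_j^2\le2C_2\sum_j\rho^{\ell-j}r_j^2 .
\end{equation}

Now write $\lambda=I_\ell x+e_\ell(\lambda)$ with $x=\sum_{j<\ell}I_{\ell-1,j}e_j(\lambda)$, and let $x'=I_\ell^*\lambda-x$. Then
\[
 a_{\ell-1}(x',\mu)=a_\ell(e_\ell(\lambda),I_\ell\mu)+\varepsilon_{\ell-1}(x,\mu)\qquad\forall\mu\in M_{\ell-1}.
\]
With $\mu=x'$ and \eqref{A3}, this gives $\|x'\|_a\lesssim\sum_j\theta^{\ell-j}\alpha_j$. With $\mu=x$, it gives
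\[
 \|\lambda\|_a^2-\|I_\ell^*\lambda\|_a^2=\alpha_\ell^2-\varepsilon_{\ell-1}(x,x)-\|x'\|_a^2 .
\]
Using \eqref{A3} again, each term on the right is bounded in modulus by a multiple of $(\sum_j\theta^{\ell-j}\alpha_j)^2\lesssim\sum_j\rho^{\ell-j}\alpha_j^2$. The claim follows from \eqref{EQ:weighted}.
\end{proof}

\begin{lemma}\label{LEM:residual}
Let $\Omega$ be simply connected. There are $\Lambda\ge1$, depending only on $d$ and the shape regularity, and $C_3\ge1$, depending also on $\mesh_0$, such that
\[
 \|I_{\ell,j}^*\lambda\|_R\le C_3\Lambda^{\ell-j}\|\lambda\|_R\qquad\forall\lambda\in M_\ell,\ 0\le j\le\ell .
\]
\end{lemma}

\begin{proof}
By duality, it suffices to bound $I_\ell$ in the norms $\|\cdot\|_{R^{-1}}$, by $C_3$ for $\ell=1$ and by $\Lambda$ for $\ell\ge2$. The case $\ell=1$ follows from the second part of Lemma~\ref{LEM:patch}.

For $\ell\ge2$, split $\mu=\sum_z\mu_z\in M_{\ell-1}$ optimally as in \eqref{EQ:Rnorm}. The fine patch of a coarse vertex $z$ is its coarse patch scaled by $1/2$. Thus $\mu_z'(x)=2^{d-1}\mu_z(2x-z)$ defines an element of $M_{\ell,z}$. It has the same integrals over coarse faces as $\mu_z$, and $\|\mu_z'\|_a^2=2^d\|\mu_z\|_a^2$ by scaling of \eqref{EQ:local}. So $\mu'=\sum_z\mu_z'$ satisfies $\|\mu'\|_{R^{-1}}\le2^{d/2}\|\mu\|_{R^{-1}}$. By \eqref{IA1}, Lemma~\ref{LEM:patch} applies to $I_\ell\mu-\mu'$, and
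\[
 \|I_\ell\mu-\mu'\|_{R^{-1}}\lesssim\|\mu\|_a+\|\mu'\|_a\lesssim\|\mu\|_{R^{-1}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH:main}\,\textup{(iii)}]
We may assume $m\omega\ge1$, and we put $K_0=0$. Starting from $\lambda_J=\lambda$, define
\[
 \tilde\lambda_\ell=K_\ell\lambda_\ell,\qquad\lambda_{\ell-1}=I_\ell^*\tilde\lambda_\ell,\qquad g_\ell^2=\|\lambda_\ell\|_a^2-\|\tilde\lambda_\ell\|_a^2 .
\]
By \eqref{EQ:additive}, we have $a_J(X_J\lambda,\lambda)=\sum_\ell g_\ell^2$. Telescoping and Lemma~\ref{LEM:regularity} give
\begin{equation}\label{EQ:telescope}
 |a_J(\lambda-X_J\lambda,\lambda)|=\Big|\sum_{\ell=1}^J\big(\|\tilde\lambda_\ell\|_a^2-\|I_\ell^*\tilde\lambda_\ell\|_a^2\big)\Big|\lesssim\sum_{\ell=1}^J\sum_{j=0}^\ell\rho^{\ell-j}r_{\ell,j}^2 ,
\end{equation}
where $r_{\ell,j}=\|I_{\ell,j}^*\tilde\lambda_\ell\|_R$. For $t\in[0,1]$ and $\kappa=(1-t)^m$, both $(1-\kappa)^2$ and $2mt\kappa^2$ are at most $1-\kappa^2$. As the spectrum of $\omega R_\ell$ lies in $[0,1]$, it follows that
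\[
 \|\lambda_\ell-\tilde\lambda_\ell\|_a\le g_\ell,\qquad\|\tilde\lambda_\ell\|_R\le(m\omega)^{-1/2}g_\ell .
\]
These bounds also hold for $\ell=0$, where $\tilde\lambda_0=0$.

We estimate $r_{\ell,j}$ in two ways. Lemma~\ref{LEM:residual} gives $r_{\ell,j}\le C_3\Lambda^{\ell-j}(m\omega)^{-1/2}g_\ell$. The identity
\[
 I_{\ell,j}^*\tilde\lambda_\ell=\tilde\lambda_j+\sum_{i=j}^{\ell-1}I_{i,j}^*(\lambda_i-\tilde\lambda_i)
\]
and the uniform boundedness of $I_{i,j}$ give $r_{\ell,j}\lesssim\sum_{i=j}^\ell g_i$. For fixed $n=\ell-j$ and any $s\in(0,1)$, we therefore have
\[
 \sum_\ell r_{\ell,\ell-n}^2\lesssim\min\Big\{\frac{C_3^2\Lambda^{2n}}{m\omega},(n+1)^2\Big\}\sum_\ell g_\ell^2\le\frac{C_3^2\Lambda^{2ns}(n+1)^2}{(m\omega)^s}\sum_\ell g_\ell^2 .
\]
Choose $s$ such that $\rho\Lambda^{2s}<1$. Summing over $n$ in \eqref{EQ:telescope} then gives
\[
 |a_J(\lambda-X_J\lambda,\lambda)|\le\epsilon\,a_J(X_J\lambda,\lambda),\qquad\epsilon=C_0(m\omega)^{-s}.
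\]
If $\epsilon<1/2$, this implies $a_J(X_J\lambda,\lambda)\le\|\lambda\|_a^2/(1-\epsilon)$, and the claim follows with $\delta=\epsilon/(1-\epsilon)$.
\end{proof}

\section{Conclusions}

On uniformly red-refined meshes, the condensed SFH, RT-H, and BDM-H systems of the augmented Lagrangian iteration can be solved by V-cycles whose contraction bounds do not depend on the level, the time step, or the degree $k\ge1$. Neither elliptic regularity nor a large number of smoothing steps is needed, provided that the cycle is sufficiently damped or uses inherited forms. In exact arithmetic, the time step can thus be chosen as large as the outer iteration requires. We have not computed the threshold $\omega_0$ or the exponent $s$, and we report no numerical experiments. It remains open whether the homogeneous cycle with one smoothing step converges for the standard damping factor $1/(d+1)$, and whether the construction extends to other refinement rules.

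\end{document}
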